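# Entropic Optimal Transport between Easy Energy-based Models Is Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models (EBMs) can represent an Entropy-regularized Optimal Transport (EOT) plan through a single potential. The learned plan then has three sources of error: finite data, inexact MCMC and the limited size of the network. We show that the third alone can be fatal. We consider marginals on $[0,1]^d$ whose energies have oscillation at most $\log M$ and first two derivatives at most $M$, where $M$ is at least a fixed power of $d$. These marginals are easy to sample, and all their conditional EOT plans mix rapidly. We prove that, given oracle access to both energies, quadratic transport between them has complexity $M^{\Theta(d)}$, as does tabulating the energies on a grid. The lower bound is unconditional and survives unlimited training. On some pairs, every model with $M^{c_0d}$ parameter bits and as many calls to the energies is no more accurate than the identity map, up to one percent. The lower bound also covers Brenier maps, dual potentials and estimates of the transport cost.

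## 1 Introduction

Neural solvers for Optimal Transport (OT) are used in generative modelling and unpaired translation. They approximate a transport plan by a network of moderate size. The network may be a map (Korotin et al., 2023), the drift of a Schrödinger bridge (De Bortoli et al., 2021; Shi et al., 2023), or a dual potential combined with a pretrained model of the target (Daniels et al., 2021). These methods share an expectation: if both marginals are easy to model, then so is the plan between them.

Mokrov et al. (2024) make this expectation testable. They train one potential as one trains an EBM, and they show that its duality gap measures the KL error of the plan. Their generalization bound consists of an estimation term and an approximation term. They leave the second term open and name MCMC as the main limitation of the method. This suggests a question. Suppose that both marginals are given exactly, as EBMs which the network may call, and that the optimal conditional plans mix rapidly. *Is the plan then within reach of a small network?*

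**Contributions.** We answer this question negatively and determine the order of the complexity exponent.

1. We isolate a class of EBMs for which neither data nor mixing is an obstacle (§3.1).
2. We prove an $M^{\Omega(d)}$ lower bound on the size of potentials, maps and samplers which approximate the plan, however they are trained (§3.2).
3. We prove the same bound on the number of queries needed to estimate the transport cost. A grid matches both bounds up to the constant in the exponent (§3.3).

**Notations.** We work on $\mathcal X=\mathcal Y=[0,1]^d$ with the cost $c(x,y)=\frac12|x-y|^2$. The couplings of $\mathbb P$ and $\mathbb Q$ form the set $\Pi(\mathbb P,\mathbb Q)$. We write $H$ for differential entropy, $\mathrm{TV}\in[0,1]$ for total variation distance, $\operatorname{osc}f=\sup f-\inf f$, and $[m]=\{1,\dots,m\}$.

## 2 Background

### 2.1 Optimal Transport

For $\varepsilon\ge0$ and marginals with bounded densities, let
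$$\mathrm{EOT}_\varepsilon(\mathbb P,\mathbb Q)=\min_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int c\,d\pi-\varepsilon\int H(\pi(\cdot|x))\,d\mathbb P(x).\tag{1}$$
The minimizer $\pi^*$ is unique, and $T^*(x)=\int y\,d\pi^*(y|x)$ is the *entropic map*. For $\varepsilon=0$ we drop the entropy term, so that (1) is half the squared Wasserstein distance and $T^*$ is the Brenier map.

**Energy-guided plans.** For $\varepsilon>0$, a bounded measurable potential $f$ defines
$$d\pi^f(x,y)=\frac{e^{(f(y)-c(x,y))/\varepsilon}}{Z(f,x)}\,dy\,d\mathbb P(x),\qquad F_{\mathbb P,\mathbb Q}(f)=\int f\,d\mathbb Q-\varepsilon\int\log Z(f,x)\,d\mathbb P(x),$$
where $Z(f,x)$ normalizes the conditional density. Theorem 2 of Mokrov et al. (2024) states that
$$\mathrm{EOT}_\varepsilon(\mathbb P,\mathbb Q)-F_{\mathbb P,\mathbb Q}(f)=\varepsilon\,\mathrm{KL}(\pi^*\|\pi^f)\ge0.\tag{2}$$
It follows by expanding the divergence, so $f$ need not be continuous. By (2), the approximation term in their Theorem 4 equals $\min_{f\in\mathcal F}\mathrm{KL}(\pi^*\|\pi^f)$, where $\mathcal F$ is the class of networks.

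The cost is bounded, so Schrödinger potentials exist (Nutz, 2021). That is, $\pi^*=\pi^{f^*}$, where for some bounded function $g$
$$f^*(y)=\varepsilon\log\frac{d\mathbb Q}{dy}(y)-\varepsilon\log\int e^{(g(x)-c(x,y))/\varepsilon}\,d\mathbb P(x).\tag{3}$$

### 2.2 Energy-based models

The marginals are given by smooth energies: $d\mathbb P\propto e^{-E_{\mathbb P}}dx$ and $d\mathbb Q\propto e^{-E_{\mathbb Q}}dy$. A *query* at a point returns the values and all derivatives of both energies there.

**Definition 1 (Regular pair).** The pair $(\mathbb P,\mathbb Q)$ is *$M$-regular* if both energies satisfy $\operatorname{osc}E\le\log M$, $|\nabla E|\le M$ and $\|\nabla^2E\|\le M$.

**Definition 2 (Model class).** A *class of size $S$* is a collection of at most $2^S$ measurable algorithms, fixed before the marginals. Each receives a point of the cube, makes at most $S$ adaptive queries and may compute without limit. It is of one of two kinds.

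- A *translator* is randomized and returns a point $\widehat T(x)\in\mathbb R^d$. Its plan $\widehat\pi$ is the law of $(x,\widehat T(x))$ for $x\sim\mathbb P$.
- A *potential* is deterministic and returns a number $f(y)\in[-S,S]$.

An architecture with $S$ trainable bits which calls the frozen marginal models at most $S$ times is such a class. A translator may run Langevin dynamics, integrate a learned SDE, or solve discrete OT on fresh samples. Training only selects a member of the class. The range restriction on potentials is mild, because (3) gives $\operatorname{osc}f^*\le d/2+\varepsilon\log M$.

## 3 The complexity of solving EOT with EBMs

We first show that sampling is easy for regular pairs (§3.1). We then state the lower bounds and the matching upper bound (§3.2, §3.3) and explain the construction (§3.4). The hard instances are built in Appendix A, and the theorems are proved in Appendix B.

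### 3.1 Sampling from regular pairs

**Theorem 1 (Data and mixing are not obstacles).** *Let $(\mathbb P,\mathbb Q)$ be $M$-regular. An exact sample from either marginal costs at most $M^2+1$ queries in expectation. For every $\varepsilon>0$ and every $x$, the conditional plan $\pi^*(\cdot|x)$ has Poincaré constant at most $Md$.*

This is a consequence of classical facts. It shows that reflected Langevin dynamics on the true potential has polynomial relaxation time, uniformly in $\varepsilon$. It also shows that translation *without* optimality is trivial, since one can return an independent sample from $\mathbb Q$.

### 3.2 Lower bounds for learned plans

**Theorem 2 (Small models cannot represent the plan).** *There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $M\ge d^{1/c_0}$. For every class of size $M^{c_0d}$ there is an $M$-regular pair for which the following holds for all $\varepsilon\in[0,1/M]$.*

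*(a) Every translator in the class satisfies, with $x\sim\mathbb P$,*
$$\mathbb E|\widehat T(x)-T^*(x)|^2\ \ge\ 0.99\,\mathbb E|x-T^*(x)|^2\ \ge\ M^{-1/2},\qquad \mathrm{TV}(\widehat\pi,\pi^*)\ge0.49 .$$

*(b) If $\varepsilon>0$, every potential in the class satisfies*
$$\mathrm{KL}(\pi^*\|\pi^f)\ \ge\ \frac1{\varepsilon\sqrt M}\ \ge\ \sqrt M .$$

Part (b) settles the worst-case behaviour of the approximation term: it can exceed $\sqrt M$ until the network has size $M^{\Omega(d)}$. Part (a) shows that changing the parameterization does not help. Both parts concern the best member of the class, so they allow training with complete knowledge of the marginals.

The small value of $\varepsilon$ is a matter of units. Dilating the cube by $\sqrt M$ turns $\varepsilon=1/M$ into $\varepsilon=1$ and bounds the Hessians of the energies by $1$.

### 3.3 Query complexity

**Theorem 3 (Lower bound for the transport cost).** *Let $d,M$ be as in Theorem 2 and let $\varepsilon\in[0,1/M]$. Suppose that a randomized algorithm estimates $\mathrm{EOT}_\varepsilon(\mathbb P,\mathbb Q)$ within $M^{-1/2}$, with probability at least $2/3$, for every $M$-regular pair. Then it makes more than $M^{c_0d}$ queries in the worst case.*

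In contrast, Monte Carlo integration estimates $\mathrm{TV}(\mathbb P,\mathbb Q)$ and $\mathrm{KL}(\mathbb P\|\mathbb Q)$ to this accuracy with $M^{O(1)}$ queries.

**Theorem 4 (A grid attains the bounds).** *Let $M\ge\max(d,3)$ and $\varepsilon\in[0,1]$. For an $M$-regular pair, $M^{O(d)}$ queries determine $\mathrm{EOT}_\varepsilon$ within $M^{-3}$. If $\varepsilon>0$, they also determine a potential $f$, from a fixed class of size $M^{O(d)}$, with $\varepsilon\,\mathrm{KL}(\pi^*\|\pi^f)\le M^{-3}$.*

At $\varepsilon=1/M$, Pinsker's inequality gives this potential a TV error of at most $1/M$ and a squared map error of at most $1/M$. The exponent $\Theta(d)$ is therefore sharp for each quantity above.

### 3.4 How the hard instances work

**A hidden ring.** We take a sparse random graph whose vertices have hidden types arranged in a ring. A hidden sign decides whether the ring is closed or cut. A few decoy vertices mask the difference, but they are too few to carry a substantial flow. We tune the two models so that they give *exactly* the same weight to every forest of at most exponential size.

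**A Euclidean embedding.** Vertices become cells of a grid, and arcs become heavy wires which belong to both marginals. Mass can be pushed along a heavy wire almost for free. Every piece is thin in only five coordinates and nearly fills its cells in the others. This keeps the density ratio polynomial although there are exponentially many vertices.

**A readout.** Each vertex carries a long chain of alternating source and target beads, and these chains hold almost all the mass. When the ring is closed, an optimal plan circulates mass around it and shifts almost every bead one way. When the ring is cut, it shifts almost every bead the other way. Predicting the displacement of a typical point thus reveals the hidden sign. We place exponentially many independent graphs side by side, so the signs cannot be memorized.

## 4 Related works

### 4.1 Lower bounds for Optimal Transport

Statistical lower bounds (Hütter & Rigollet, 2021) and the statistical-query bound of Niles-Weed & Rigollet (2022) concern access through samples or expectations. They do not apply when the densities can be evaluated. The #P-hardness result of Taşkesen et al. (2022) concerns exponentially high precision. Micheli et al. (2026) prove a curse of dimensionality for maps with finite range, a restriction which neural maps avoid. Gupta et al. (2024) show, under a cryptographic assumption, that conditional sampling can be hard when unconditional sampling is easy. In our instances the conditional distributions mix rapidly, and the difficulty lies in the potential itself. We know of no published superpolynomial lower bound for quadratic OT with pointwise access to polynomially bounded densities.

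### 4.2 Sublinear algorithms for matching

The closest earlier work is on graphs. Behnezhad et al. (2023) prove that estimating the maximum matching of an $N$-vertex graph of degree $\Delta$ within $\delta N$ takes $\Delta^{\Omega(1/\delta)}$ adjacency-list queries, for $\log^4N\le\Delta\le N^\delta$. Our decoys adapt their hierarchy of *delusive vertices*. Azarmehr et al. (2025) prove nearly quadratic pair-query bounds for matching, and for the earth mover's distance in an unknown finite metric.

Our cost is Euclidean and known, so all hidden information must sit in two nearly flat energies. The new ingredients are the exact identity of Lemma 1, the embedding and the readout. Several other devices are standard. The routes are those of Valiant & Brebner (1981). The treatment of trained parameters combines a direct product argument (Nisan et al., 1999) with a moment method (Impagliazzo & Kabanets, 2010). The entropy estimate is a block approximation (Carlier et al., 2017).

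## 5 Discussion

Good models of two distributions need not yield a good model of the optimal plan between them. Sinkhorn's algorithm needs only polynomially many iterations to make the marginal error polynomially small (Léger, 2021). Iterative neural solvers try to keep every iterate cheap by fitting a network of fixed size to it. Theorem 2 shows that no such compression can reach the optimal plan in general. A positive theory must assume more than smoothness, isoperimetry and exact access to the marginals.

Our results have several **limitations**. They are black-box statements: the hard energies have long descriptions and are available through queries. They concern the worst case, and the constants $c_0$ and $d_0$ are very poor, so they predict nothing about a particular dataset. The construction needs a polynomial density ratio in both marginals. It does not cover constant ratios or a log-concave source.

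## Appendix A. Construction of the hard instances

Let $m\ge d\ge d_0$ be integers, where $d_0$ is a large absolute constant. Put
$$n=\lfloor(d-5)/2\rfloor,\qquad N=m^n,\qquad B=m^{d-5-n},\qquad V=BN,\qquad R=2m^2 .$$
Then $N\le B$ and $V\le m^m$. Constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero as $m\to\infty$, uniformly in everything else. Since $n$ is large, each fixed power of $m$ below is smaller than each fixed positive power of $N$ below.

### A.1 Two kernels which agree on forests

**Lemma 1.** *There are a finite set of types, a distribution $\mu$ on it, and symmetric kernels $W_s$, $s=\pm1$, with $0\le W_s\le m^6$ and $\sum_{t'}W_s(t,t')\mu(t')=1$, such that:*

1. *There are $R$ ring types $t_1,\dots,t_R$, each of mass $1/(R(1+m^{-3}))$. The other types are called decoys.*
2. *For distinct ring types, $W_s\ge m^{-5}$ if they are cyclically consecutive, and $W_s=0$ otherwise. The only exception is that $W_{-1}$ vanishes on the pair $\{t_{R/2},t_{R/2+1}\}$.*
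3. *Let the mark of a type be the type itself for $t_1,t_R$, and a blank otherwise. Let $F$ be a forest with at most $N$ vertices and prescribed marks. For independent types $\tau_u\sim\mu$, the following quantity does not depend on $s$:*
$$\Psi(F)=\mathbb E\Big[\mathbf 1\{\text{all marks are as prescribed}\}\prod_{uv\in F}W_s(\tau_u,\tau_v)\Big].$$

*Proof.* Let $K=m^2-1$, $\eta=m^{-3}$ and $\Lambda=m^6$. Level $k\in\{0,\dots,K\}$ consists of ring types $a_k^\pm$ of weight $\nu=1$ and decoys $b_k^\pm$ of weight $\nu=\eta$. Let $\mu$ be $\nu$ normalized. The total weight lies in $[2m^2,3m^2]$. Order the ring as $a_0^+,\dots,a_K^+,a_K^-,\dots,a_0^-$. For $\sigma=\pm$, put
$$g_k^\sigma=\mathbf 1_{a_k^\sigma}+\Lambda\mathbf 1_{b_k^\sigma}.$$

**Conductances.** Define symmetric numbers $\gamma(t,t')$ for $t\ne t'$ as follows. If $t$ has level greater than $k$, then
$$\gamma(a_k^\sigma,t)=g_{k+1}^\sigma(t)\,\nu(t),\qquad \gamma(b_k^\sigma,t)=\big(2-g_{k+1}^\sigma(t)/\Lambda\big)\nu(t).\tag{4}$$
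Inside a level $k\ge1$,
$$\gamma(a_k^+,a_k^-)=0,\quad\gamma(a_k^\sigma,b_k^{-\sigma})=2,\quad\gamma(b_k^+,b_k^-)=2\eta-2/\Lambda,\quad\gamma(a_k^\sigma,b_k^\sigma)=y_k,$$
where $y_k$ is chosen below. Inside level $0$, the only nonzero value is $\gamma(a_0^+,a_0^-)=1$. Let
$$\mathcal Lf(t)=\nu(t)^{-1}\sum_{t'\ne t}\gamma(t,t')\big(f(t)-f(t')\big).$$

**Invariant subspaces.** For $1\le k\le K$, let $\mathcal A_k$ be the algebra of functions which are constant on the union of the levels $\ge k$. Let $\mathcal V_k=\mathcal A_k+\operatorname{span}\{g_k^+,g_k^-\}$. Then
$$\mathcal A_k\mathcal V_k\subset\mathcal V_k,\qquad\mathcal V_{k-1}\subset\mathcal A_k\subset\mathcal V_k .\tag{5}$$
Membership in $\mathcal V_k$ depends only on the values on levels $\ge k$. We choose $y_k$ so that $\mathcal L\mathcal V_k\subset\mathcal V_k$.

We have $\mathcal L1=0$, and (4) gives $\mathcal L\mathbf 1_t\in\mathcal V_k$ for every $t$ of level below $k$. It remains to treat $g=g_k^\sigma$. Write $a=a_k^\sigma$ and $b=b_k^\sigma$. Every other type $t$ of level $\ge k$ satisfies $\gamma(t,a)+\Lambda\gamma(t,b)=2\Lambda\nu(t)$, so $\mathcal Lg(t)=-2\Lambda$.

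Let $D_a,D_b$ be the total conductances at $a,b$, excluding $y_k$. They depend neither on $\sigma$ nor on any $y_j$. We have
$$\mathcal Lg(a)=D_a-y_k(\Lambda-1),\qquad\mathcal Lg(b)=\big(\Lambda D_b+y_k(\Lambda-1)\big)/\eta .$$
Thus $\mathcal Lg+2\Lambda$ is a multiple of $g$ on levels $\ge k$ if we take
$$y_k=\frac{\Lambda\,(2\Lambda-2+D_a-D_b/\eta)}{(\Lambda-1)(\Lambda+1/\eta)} .$$
The lower levels contribute $\nu(t)\big(4k+(1-1/\Lambda)g(t)\big)$ to the conductance at $t\in\{a,b\}$. Hence
$$D_a\le4K+4+\eta\Lambda\le\Lambda,\qquad D_b/\eta\le4K+\Lambda+6m^5\le2\Lambda-2 .$$
It follows that $0\le y_k\le4$.

**Closing the ring.** Let $\mathcal L_{-1}=\mathcal L$. Put
$$\theta=\mathbf 1_{a_K^+}-\mathbf 1_{a_K^-}-(\mathbf 1_{b_K^+}-\mathbf 1_{b_K^-})/\Lambda,$$
and define $\mathcal L_{+1}$ by the conductances $\gamma(t,t')-\theta(t)\theta(t')$. These are nonnegative, and the one between $a_K^+$ and $a_K^-$ equals $1$. Since $\sum_t\theta(t)=0$,
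$$(\mathcal L_{+1}-\mathcal L_{-1})f(t)=\frac{\theta(t)}{\nu(t)}\sum_{t'}\theta(t')f(t').$$
This vanishes for $f\in\mathcal V_K$.

For both signs, the total conductance at $t$ is at most $3\Lambda\nu(t)$. So $\mathcal W_s=I-\mathcal L_s/(3\Lambda)$ is a stochastic matrix, reversible for $\mu$. Set $W_s(t,t')=\mathcal W_s(t,t')/\mu(t')\le3m^5$. Each existing ring link has conductance $1$, so there $W_s\ge2m^2/(3\Lambda)\ge m^{-5}$. This proves 1 and 2.

**Forests.** For a rooted marked tree $F$ with child subtrees $F_i$, define
$$\psi_F=\mathbf 1_{\text{root mark}}\prod_i\mathcal W_s\psi_{F_i}.$$
Then $\Psi(F)=\int\psi_F\,d\mu$, and the indicator lies in $\mathcal A_1$. We claim that if $F$ has fewer than $2^k$ vertices, $1\le k\le K$, then $\psi_F$ lies in $\mathcal V_k$ and does not depend on $s$.

We use induction on the number of vertices. The claim is clear for one vertex. Otherwise $k\ge2$, and at most one $F_i$ has $2^{k-1}$ or more vertices. Its factor lies in $\mathcal V_k$, and the factors of the other subtrees lie in $\mathcal V_{k-1}$. No factor depends on $s$, and (5) completes the induction. Finally, $N<2^K$ and $\Psi$ is multiplicative over components. ∎

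### A.2 Random graphs

Put $p=m^{10}/N$ and $\bar p=m^{16}/N$. A *graph of sign $s$* has vertex set $[m]^n$ and independent types $\tau_u\sim\mu$. Given the types, each ordered pair $u\ne v$ is independently an arc with probability $pW_s(\tau_u,\tau_v)\le\bar p$. A *pair query* reports whether $(u,v)$ is an arc and, if it is, the marks of $u$ and $v$.

**Lemma 2.** *For an algorithm making at most $N^{5/4}$ pair queries, the laws of the transcript under the two signs are within $N^{-1/10}$ in total variation.*

*Proof.* We may assume that the algorithm is deterministic and repeats no query. A vertex is *seen* once it is an endpoint of a reported arc. A transcript is *good* if it reports at most $N^{2/5}$ arcs and none of them joins two previously seen vertices. Its arcs then form a marked forest $F$. Let $a$ and $b$ count its positive and negative answers.

Consider an ideal oracle which reports an arc with probability $p$, independently of the past. It halts as soon as the transcript stops being good. Otherwise it draws the marks of unseen endpoints with probabilities $\Psi(F')/\Psi(F)$, where $F'$ is the enlarged forest. These probabilities sum to one because the rows of $W_s$ have $\mu$-mean one. A good transcript has ideal probability $p^a(1-p)^b\Psi(F)$. Before halting, the oracle is asked about at most $4N^{4/5}$ pairs of seen vertices. So it halts with probability at most $N^{5/4-2/5}p+4N^{4/5}p$.

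The true probability of a good transcript is
$$p^a\,\Psi(F)\ \widetilde{\mathbb E}\prod_{(u,v)\text{ negative}}\big(1-pW_s(\tau_u,\tau_v)\big),$$
where $\widetilde{\mathbb E}$ reweights the types by the integrand of $\Psi(F)$. Types outside $F$ remain independent with law $\mu$. Hence $\widetilde{\mathbb E}W_s(\tau_u,\tau_v)=1$ unless both $u$ and $v$ lie in $F$. By Jensen's inequality and $\log(1-x)\ge-x-x^2$ on $[0,\frac12]$, the true probability is at least
$$p^a\,\Psi(F)\exp\big(-pb-4N^{4/5}\bar p-N^{5/4}\bar p^2\big).$$
On good transcripts, both true laws therefore dominate the ideal law times $1-4N^{4/5}\bar p-N^{5/4}\bar p^2$. Their distance is at most the sum of the four error terms, which is $O(m^{32}N^{-3/20})$. ∎

Now take $B$ independent graphs with independent uniform signs $s_j$. A *predictor* is a randomized algorithm which receives $j$, makes at most $N^{9/8}$ pair queries to any of the graphs, and returns $\xi_j\in[-1,1]$. Its *advantage* is
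$$\mathrm{adv}=\frac1B\sum_js_j\,\mathbb E[\xi_j\mid\text{graphs}].$$

**Lemma 3.** *Let $k=\lfloor N^{1/8}\rfloor$. Every predictor satisfies $\Pr(\mathrm{adv}\ge1/m)\le e^{-k/(4m)}$.*

*Proof.* Run the predictor independently on $k$ independent uniform indices $j_i$, obtaining outputs $\xi^{(i)}$. Then
$$\mathbb E(1+\mathrm{adv})^k=\mathbb E\prod_{i=1}^k(1+s_{j_i}\xi^{(i)}),$$
and the runs make at most $N^{5/4}$ queries in total. Fix the indices and the internal randomness. Bound by $2$ each factor whose index has occurred before, and let $\mathcal J$ be the set of distinct indices.

For a history $\mathcal H$ of queries to one graph, let $\Phi(\mathcal H)$ be the maximum of
$$\mathbb E\big[\,1+|\mathbb E(s\mid\text{final history})|\ \big|\ \mathcal H\big]$$
over all ways of continuing with at most $N^{5/4}$ queries in total. Lemma 2 gives $\Phi(\emptyset)\le1+N^{-1/10}$.

A joint transcript constrains each graph separately. Given the histories $\mathcal H_j$, the signed graphs therefore remain independent. It follows that $\prod_{j\in\mathcal J}\Phi(\mathcal H_j)$ is a supermartingale. Its final value dominates the conditional expectation of the product of the remaining factors.

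Each index repeats an earlier one with conditional probability at most $k/B$. Hence
$$\mathbb E(1+\mathrm{adv})^k\le(1+N^{-1/10})^k(1+k/B)^k\le e^{k/(4m)}.$$
Markov's inequality and $1+1/m\ge e^{1/(2m)}$ finish the proof. ∎

### A.3 From graphs to energies

We use the parameters
$$L=m^{40},\quad h=\tfrac18m^{-110},\quad\ell=m^{330},\quad\lambda=m^{-301},\quad\kappa=m^{-304},\quad\Theta=m^{307},\quad w=m^{-640}.$$
They are chosen so that
$$\lambda\le\frac{h^2}{2L^2},\qquad R\kappa=\frac{2\lambda}m,\qquad\frac{m^2}\Theta=\frac\kappa m,\qquad m^{19}\Theta=\frac\ell{m^4},\qquad w\ell\le\frac\kappa m .\tag{6}$$

**Cells and routes.** Split the coordinates as $\mathbb R^{d-5}\times\mathbb R^3\times\mathbb R^2$, measuring the last five from the centre of the cube. Divide $[0,1]^{d-5}$ into $V$ cells of side $1/m$, indexed by $(j,u)\in[m]^{d-5-n}\times[m]^n$. This cell is vertex $u$ of graph $j$. Suppressing $j$, we call its centre $z_u$.

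The *route* of $(u,v)$ changes the coordinates of $u$ into those of $v$ in order, by unit steps. It visits at most $nm\le m^2$ cells. Passing through a given cell while changing a given coordinate fixes $n-1$ of the $2n$ coordinates of $(u,v)$. So a cell lies on the routes of at most $m^2N$ pairs.

Give each pair an independent uniform *lane* $\omega$ among $L$ equally spaced unit vectors of $\mathbb R^2$. The lanes are independent of the graphs and known to all algorithms. Two distinct arcs *collide* if they have the same lane and their routes share a cell.

**Prices.** Discard all arcs from type $t_1$ to type $t_R$. Arcs from $t_R$ to $t_1$ are *reward arcs* and have price $\kappa_{uv}=(1-2R)\kappa$. The other retained arcs have price $\kappa$. Put $\kappa_{uu}=0$. An *assignment* is a map $\chi$ on vertices such that, for each $u$, either $\chi(u)=u$ or $(u,\chi(u))$ is a retained arc.

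**Lemma 4.** *The following hold with probability $1-o(1)$, whether or not the $B$ graphs are independent.*

- *(G1) Every cell lies on the routes of at most $m^{19}$ arcs.*
- *(G2) The total number of decoy vertices and colliding arcs is at most $3V/m^3$.*
- *(G3) Every graph of sign $+1$ has a bijective assignment with $\sum_u\kappa_{u\chi(u)}\le-(1-1/m)\kappa N$.*

*Proof.* Given the types, the count in (G1) is a sum of independent Bernoulli variables with mean at most $m^{18}$. It exceeds $m^{19}$ with probability at most $2^{-m^{19}}$, and there are at most $m^m$ cells.

The expected number of colliding arcs in one graph is at most $N^2\cdot m^2\cdot m^2N\cdot\bar p^2/L=N/m^4$. By Markov's inequality, their total exceeds $V/m^3$ with probability at most $1/m$. By Hoeffding's inequality, with probability $1-o(1)$ every type count in every graph is within $N^{2/3}$ of its mean. This gives (G2).

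On the same event, choose $k=\lceil(1-1/m)N/R\rceil$ vertices of each ring type. In a graph of sign $+1$, arcs from one chosen set to the next appear independently with a probability $q$ such that $qk\ge m^3/3$. If they contain no perfect matching, Hall's theorem gives an empty $i\times(k-i+1)$ rectangle. This has probability at most $2\sum_{i\ge1}(k^2e^{-qk/2})^i=o(1/(RB))$. The $R$ matchings form a permutation with $kR$ arcs, of which $k$ are reward arcs. Its price is $-kR\kappa$. Extend it by the identity. ∎

**Beads.** Let $\mathsf y_1,\dots,\mathsf y_\ell$ be a nearest-neighbour Hamiltonian path in the grid $2h\,[m^{110}]^3\subset(0,\frac14]^3$, starting at $(2h,2h,2h)$. Put $\mathsf y_0=(0,2h,2h)$ and $\mathsf x_i=(\mathsf y_{i-1}+\mathsf y_i)/2$. These are distinct points of $h\mathbb Z^3$. The point $\mathsf x_i$ is at distance $h$ from $\mathsf y_{i-1}$ and $\mathsf y_i$, and at distance at least $\sqrt5h$ from every other $\mathsf y_{i'}$.

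Each vertex $u$ has *source beads* $(z_u,\mathsf x_i,0)$ and *target beads* $(z_u,\mathsf y_i,0)$, $1\le i\le\ell$, all of mass one. Its first source bead is its *head*, and its last target bead is its *tail*.

**Wires.** For a retained arc $e=(u,v)$ with lane $\omega$, define $r_e\in[h/2,h]$ by $r_e^2=h^2/2+\kappa_e$. Its *wire* is the path
$$(z_u,\mathsf x_1,r_e\omega)\to(z_u,\mathsf x_1,2h\omega)\to(z_u,\mathsf y_\ell,2h\omega)\rightsquigarrow(z_v,\mathsf y_\ell,2h\omega)\to(z_v,\mathsf y_\ell,r_e\omega).$$
Straight arrows are segments, and $\rightsquigarrow$ follows the cell centres along the route. The wire has length at most $m$ and carries mass $\Theta$, spread uniformly.

**Smoothing.** Take a smooth density on the centred interval of length $(1-1/m)/m$ which is at most $m+3$ and whose first two derivatives are $m^{O(1)}$. Let $\rho$ be the product of $d-5$ copies of it and a standard bump density on the ball of radius $w$ in $\mathbb R^5$. Convolve every bead and wire with $\rho$.

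Let $\widetilde{\mathbb P}$ be the sum of the source beads, the wires and a uniform *background* of mass $wV$. Let $\widetilde{\mathbb Q}$ be the sum of the target beads, the same wires and the same background. We call these summands *pieces*. The energies are the negative logarithms of the two densities. Both measures have the same total mass $G$, so $\mathbb P=\widetilde{\mathbb P}/G$ and $\mathbb Q=\widetilde{\mathbb Q}/G$.

**Lemma 5.** *An energy query can be simulated by $m^2N$ pair queries. Under (G1), we have $V\ell\le G\le(1+2m^{-4})V\ell$, and the pair is $m^C$-regular for an absolute constant $C\ge2000$.*

*Proof.* A smoothed bead or wire stays at distance at least $1/(2m^2)$ from every cell which it does not visit. Near a cell, the densities thus depend only on the arcs routed through it, their marks and their lanes. This proves the first claim. There are at most $m^{19}V$ arcs, so (6) gives the bounds on $G$.

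Since $m\ge d$, we have $(m+3)^{d-5}\le e^3V$. Hence $\rho$ and its first two derivatives are at most $Vm^{O(1)}$. In each measure, the beads and wires visiting a cell have mass at most $\ell+m^{19}\Theta$. Each density divided by $V$ therefore lies in $[w,m^{O(1)}]$, with first two derivatives at most $m^{O(1)}$. Taking logarithms proves regularity. ∎

### A.4 The optimal plans

Assume (G1)–(G3), $M\ge m^C$ and $0\le\varepsilon\le1/M$. Then
$$GM^{-1/2}\le2V\ell\,m^{-1000}\le\kappa V/m.\tag{7}$$
For an assignment $\chi$, obtain $\mathbb Q_\chi$ from $\mathbb Q$ by moving the tail of every $u$ to the position of the tail of $\chi(u)$. If $\chi$ is bijective, then $\mathbb Q_\chi=\mathbb Q$.

**Lemma 6.** *For every assignment,*
$$G\cdot\mathrm{EOT}_\varepsilon(\mathbb P,\mathbb Q_\chi)\le\frac{V\ell h^2}2+\sum_u\kappa_{u\chi(u)}+\frac{2\kappa V}m .$$

*Proof.* We first couple the unsmoothed pieces. If $\chi(u)=u$, send $\mathsf x_i$ to $\mathsf y_i$ for all $i$, at cost $\ell h^2/2$.

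Otherwise let $e=(u,\chi(u))$ and send $\mathsf x_i$ to $\mathsf y_{i-1}$ for $i\ge2$. Send the head to the first unit of mass of wire $e$, shift the wire forward by one unit of mass, and send its last unit to the tail of $\chi(u)$. One unit occupies length at most $m/\Theta$. The cost is at most
$$(\ell-1)\frac{h^2}2+\Big(r_e+\frac m\Theta\Big)^2+\frac{m^2}{2\Theta}\le\frac{\ell h^2}2+\kappa_e+\frac\kappa m .$$
Leave all other mass in place. For beads and wires, adding the same $\rho$-distributed offset to both endpoints gives the smoothed marginals at the same cost. This settles the case $\varepsilon=0$.

For $\varepsilon>0$, normalize this coupling and divide the cube into boxes of side $1/\lceil1/\varepsilon\rceil$. Resample $y$ from $\mathbb Q_\chi$ conditioned on its box. The cost grows by at most $d\varepsilon$, and the mutual information becomes at most $d\log(2/\varepsilon)$. The density of $\mathbb Q_\chi$ is at most $NM$, so the negative conditional entropy is at most $d\log(2/\varepsilon)+\log(NM)$. The total increase in (1) is $O(d\log M/M)\le M^{-1/2}$. Now apply (7). ∎

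Let $V_+$ be the number of vertices in graphs of sign $+1$. Let $s(x)$ be the sign of the graph whose cell contains $x$. Define $\zeta(x)=(0,\mathsf y_{i-1}-\mathsf x_i,0)$ on the support of every $i$-th source bead, and $\zeta=0$ elsewhere. The field $\zeta$ does not depend on the graphs, and $|\zeta|=h$ with $\mathbb P$-probability $1-o(1)$.

**Lemma 7.** *We have*
$$G\cdot\mathrm{EOT}_\varepsilon(\mathbb P,\mathbb Q)=V\ell h^2/2-\kappa V_++O(\kappa V/m),\tag{8}$$
$$\int|y-x-s(x)\zeta(x)|^2\,d\pi^*(x,y)=o(h^2).\tag{9}$$

*Proof.* Lemma 6 and (G3) give the upper bound in (8). Entropy on the unit cube is nonpositive, so $\int c\,d\pi^*\le\mathrm{EOT}_\varepsilon$. We bound this integral from below.

**Moves.** Split $G\pi^*$ into *moves* from a piece of $\widetilde{\mathbb P}$ to a piece of $\widetilde{\mathbb Q}$, in proportion to the densities of the pieces at $x$ and at $y$. Define the reduced cost $\tilde c$ by subtracting $h^2/4$ from $c$ for each of the two pieces which is a bead. The total amount subtracted is $V\ell h^2/2$.

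The following moves are *legal*. The bounds follow from the last five coordinates, in which smoothing displaces each point by at most $w$.

| Legal move | Lower bound on $\tilde c$ |
|---|---|
| $\mathsf x_i$ to $\mathsf y_{i-1}$ or $\mathsf y_i$ in the same cell | $-w$ |
| head of $u$ to a wire $e$ leaving $u$ | $\kappa_e/2-w$ |
| wire $e$ entering $v$ to the tail of $v$ | $\kappa_e/2-w$ |
| wire to itself or to a wire colliding with it | $0$ |

Every other move which avoids the background has $\tilde c\ge\lambda$. There are three cases.

- For two beads, the distance is at least $2h$.
- For two wires, either they share no cell or their lanes differ. Their last two coordinates have radius at least $h/2$ before smoothing, so the distance is at least $2h/L-2w\ge h/L$.
- For a bead and the wire of $(u,v)$, the bead is neither the head of $u$ nor the tail of $v$. Compared with either end segment of the wire, it lies in another cell or at another point of $h\mathbb Z^3$. The rest of the wire has radius $2h$ in the last two coordinates. The distance is at least $h-2w$, so $\tilde c\ge h^2/8$.

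Moves involving the background have total mass at most $2wV$ and satisfy $\tilde c\ge\lambda-1$. Let $I$ be the total mass of illegal moves, including these. Let $\phi_e,\phi'_e\in[0,1]$ be the masses of the second and third legal moves for $e$. Then
$$G\int c\,d\pi^*-\frac{V\ell h^2}2\ \ge\ \lambda I+\frac12\sum_e\kappa_e(\phi_e+\phi'_e)-O(w\ell V).\tag{10}$$

**Conservation of mass.** A wire has the same mass in both marginals. If it collides with no other wire, $|\phi_e-\phi'_e|$ is at most the illegal mass entering or leaving it. By (G2),
$$\sum_e|\phi_e-\phi'_e|\le2I+3V/m^3.\tag{11}$$

Let $\mathrm{out}(u)\le1$ and $\mathrm{in}(u)$ be the sums of $\phi_e$ over the arcs leaving and entering $u$. In cell $u$, put $\beta_1=\mathrm{out}(u)$. For $2\le i\le\ell$, let $\beta_i$ be the mass moved from $\mathsf x_i$ to $\mathsf y_{i-1}$. Let $\beta_{\ell+1}$ be the sum of $\phi'_e$ over the arcs entering $u$.

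The beads $\mathsf x_i$ and $\mathsf y_i$ both have mass one. So $|\beta_i-\beta_{i+1}|$ is at most the illegal mass at these two beads. Summing along the chain gives numbers $I_u$ with
$$|\beta_i-\mathrm{out}(u)|\le I_u\ \text{ for all }i,\qquad\sum_uI_u\le2I.\tag{12}$$
By (11) and (12), $\sum_u|\mathrm{out}(u)-\mathrm{in}(u)|\le4I+3V/m^3$.

**Flow around the ring.** In graph $j$, let $A_j=\sum_u\mathrm{out}(u)\in[0,N]$, and let $J_j$ be the flow $\phi$ on reward arcs. Let $\iota_j=\sum_u|\mathrm{out}(u)-\mathrm{in}(u)|$, let $D_j$ count the decoy vertices, and put $\Xi_j=D_j+2\iota_j$.

For $1\le i<R$, consider the vertices of types $t_1,\dots,t_i$. At least $J_j$ enters this set, so at least $J_j-\iota_j$ leaves it. At most $D_j+\iota_j$ enters decoys. The arcs from $t_1$ to $t_R$ were discarded. Hence the arcs from $t_i$ to $t_{i+1}$ carry at least $J_j-\Xi_j$.

Summing over $i$ and adding the reward arcs gives $A_j\ge R(J_j-\Xi_j)$. If $s_j=-1$, the missing link also gives $J_j\le\Xi_j$. For either sign,
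$$\sum_{e\text{ in graph }j}\kappa_e\phi_e=\kappa(A_j-2RJ_j)\ge-\kappa s_jA_j-2R\kappa\,\Xi_j .\tag{13}$$
Define
$$\mathrm{Err}=\sum_{s_j=-1}A_j+\sum_{s_j=+1}(N-A_j)\ge0,$$
so that $-\sum_js_jA_j=\mathrm{Err}-V_+$. Substitute (11) and (13) into (10). The errors total $O(R\kappa)(I+V/m^3)+O(w\ell V)$, so (6) yields
$$G\int c\,d\pi^*\ \ge\ \frac{V\ell h^2}2-\kappa V_++\frac\lambda2I+\kappa\,\mathrm{Err}-O(\kappa V/m).$$
Together with the upper bound, this proves (8) and shows that $I+\mathrm{Err}=O(V/m)$.

**Displacements.** Call a legal move between beads *correct* if it goes from $\mathsf x_i$ to $\mathsf y_{i-1}$ when $s_j=+1$, and to $\mathsf y_i$ when $s_j=-1$. By (12), the other legal moves between beads have mass at most $\ell(\mathrm{Err}+2I)=o(G)$. Illegal moves and moves starting from heads or wires also have mass $o(G)$.

So correct moves have $\pi^*$-probability $1-o(1)$, and on them $s\langle y-x,\zeta\rangle\ge h^2-2wh$. By (8), $\int|y-x|^2d\pi^*\le(1+o(1))h^2$. By Cauchy–Schwarz, the remaining moves contribute $o(h^2)$ to $\int s\langle y-x,\zeta\rangle\,d\pi^*$. Expanding the square gives (9). ∎

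## Appendix B. Proofs

### B.1 Proof of Theorem 1

Query $E(0)$. Propose uniform points $x$ and accept with probability $e^{E(0)-E(x)}/M\in[M^{-2},1]$. This gives an exact sample at the stated cost.

By (3), $\pi^*(\cdot|x)$ has density proportional to
$$e^{-E_{\mathbb Q}(y)}\cdot\frac{e^{\langle x,y\rangle/\varepsilon}}{\int e^{\langle x',y\rangle/\varepsilon}\,e^{(g(x')-|x'|^2/2)/\varepsilon}\,d\mathbb P(x')} .$$
The denominator is a Laplace transform, so the fraction is log-concave in $y$. A log-concave measure on a convex set of diameter $\sqrt d$ has Poincaré constant at most $d/\pi^2$ (Ferone et al., 2012). Multiplying its density by $e^{-E_{\mathbb Q}}$ increases this constant by a factor of at most $e^{\operatorname{osc}E_{\mathbb Q}}\le M$. ∎

### B.2 Proof of Theorem 2

Take $c_0=1/(300C)$ and $m=\lfloor M^{1/C}\rfloor$. Then $m\ge d$, $m\ge M^{1/(2C)}$ and $n\ge d/3$. Hence $S:=M^{c_0d}\le N^{1/50}$.

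Below we attach at most two predictors to each member of the class. They simulate its queries by Lemma 5 and do not depend on $\varepsilon$. A predictor which would exceed its budget stops and returns $0$. Apply Lemma 3 conditionally on the lanes and take a union bound over at most $2^{S+1}$ predictors. Together with Lemma 4, this yields an instance which satisfies (G1)–(G3) and on which **all these predictors have advantage below $1/m$**. Fix this instance. It is $M$-regular by Lemma 5.

**Translators.** On input $j$, draw $x$ from the normalized sum of the source beads of graph $j$. This needs no queries. Compute $t=\langle\widehat T(x)-x,\zeta(x)\rangle/h^2$. The first predictor returns $t$ clipped to $[-1,1]$, and the second returns the sign of $t$. Each uses at most $Sm^2N\le N^{9/8}$ pair queries. For uniform $j$, the measure $\mathbb P$ dominates $1-o(1)$ times the law of this $x$.

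The output $\xi$ of the first predictor satisfies
$$|\widehat T(x)-x-s\zeta|^2\ge h^2(\xi-s)^2\ge h^2(1-2s\xi).$$
Hence $\mathbb E|\widehat T(x)-x-s\zeta|^2\ge(1-o(1))h^2$ under $\mathbb P$. By (9) and Jensen's inequality, $\mathbb E|T^*(x)-x-s\zeta|^2=o(h^2)$. The triangle inequality gives
$$\mathbb E|\widehat T(x)-T^*(x)|^2\ge(1-o(1))h^2,\qquad\mathbb E|x-T^*(x)|^2=(1+o(1))h^2 .$$
Since $h^2=m^{-220}/64$ and $M^{-1/2}\le m^{-1000}$, the first claim follows.

By (9), the event $\{s(x)\langle y-x,\zeta(x)\rangle>0\}$ has $\pi^*$-probability $1-o(1)$. The bound on the second predictor shows that its $\widehat\pi$-probability is at most $1/2+o(1)$. This proves (a).

**Potentials.** Let $\bar f(u)$ be the mean of $f$ over the smoothed tail of $u$. Put
$$\Delta(u)=\min_v\big[\kappa_{uv}+\bar f(u)-\bar f(v)\big],\qquad\Delta_j=\frac1{\kappa N}\sum_{u\text{ in graph }j}\Delta(u),$$
where $v$ ranges over $u$ itself and the endpoints of the retained arcs leaving $u$.

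The predictor samples $k=\lceil S^2m^3/\kappa^2\rceil$ vertices of graph $j$. It finds their outgoing arcs and estimates each required $\bar f$ from $k$ samples. By (G1) and Hoeffding's inequality, this estimates $\Delta_j$ within $1/8$ with probability at least $0.9$. It uses $S^5m^{O(1)}N\le N^{9/8}$ pair queries. The predictor returns $+1$ if the estimate is below $-1/2$, and $-1$ otherwise.

Suppose that $\varepsilon\,\mathrm{KL}(\pi^*\|\pi^f)<M^{-1/2}$. By (2), (7) and (8),
$$G\,F_{\mathbb P,\mathbb Q}(f)\ge V\ell h^2/2-\kappa V_+-O(\kappa V/m).$$
Let $\chi(u)$ attain the minimum in $\Delta(u)$. Apply (2) to $(\mathbb P,\mathbb Q_\chi)$ and then Lemma 6:
$$G\,F_{\mathbb P,\mathbb Q}(f)=G\,F_{\mathbb P,\mathbb Q_\chi}(f)+\sum_u\big(\bar f(u)-\bar f(\chi(u))\big)\le\frac{V\ell h^2}2+\sum_u\Delta(u)+\frac{2\kappa V}m .$$
So the numbers $\Delta_j+\mathbf 1\{s_j=+1\}$ have average at least $-O(1/m)$.

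Each of these numbers is also at most $1/m$. For $s_j=-1$, use $\Delta(u)\le0$. For $s_j=+1$, use the permutation in (G3), along which the values of $\bar f$ cancel. Their mean absolute value is therefore $O(1/m)$, and all but a fraction $O(1/m)$ of them lie in $[-\frac14,\frac14]$. The predictor then has advantage at least $0.8-O(1/m)$. This contradicts the choice of the instance and proves (b). ∎

### B.3 Proof of Theorem 3

Choose $m$ as above, but use $B$ copies of one graph with a uniform sign $s$. By Lemma 1(3), applied to a single arc, the expected number of retained arcs does not depend on $s$. Arc indicators for disjoint pairs are independent, so the variance of this number is at most $N^2\bar p+4N^3\bar p^2\le5m^{32}N$. With probability $1-o(1)$, the ratio $G/V$ is therefore within $\Theta N^{-1/3}$ of a constant $z=(1+o(1))\ell$ which does not depend on $s$.

By Lemmas 4, 5 and 7, with probability $1-o(1)$ the pair is $M$-regular and
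$$\mathrm{EOT}_\varepsilon(\mathbb P,\mathbb Q)=\frac{\ell h^2}{2z}-\frac\kappa z\,\mathbf 1\{s=+1\}+o(\kappa/\ell).$$
The gap is $(1+o(1))m^{-634}$, which is much larger than $M^{-1/2}$. An estimator as in the theorem thus recovers $s$ with probability at least $2/3-o(1)$. If it made at most $M^{c_0d}\le N^{1/50}$ queries, Lemma 5 would simulate it with fewer than $N^{5/4}$ pair queries. This contradicts Lemma 2. ∎

### B.4 Proof of Theorem 4

Subtract $E(0)$ from each energy. Divide the cube into boxes of side $1/\lceil M^{10}\rceil$, query each centre, and round the values to multiples of $M^{-8}$. The resulting piecewise constant energies are uniformly within $2M^{-8}$ of the true ones. Their distributions $\widehat{\mathbb P},\widehat{\mathbb Q}$ are within $4M^{-8}$ of $\mathbb P,\mathbb Q$ in total variation.

For $\varepsilon>0$, let $\hat f$ be the optimal potential for $(\widehat{\mathbb P},\widehat{\mathbb Q})$, normalized by $\hat f(0)=0$. By (3), both $\hat f$ and $f^*$ have oscillation at most $d/2+\log M+1\le2M$. The function $\varepsilon\log Z(f,\cdot)$ always has oscillation at most $d/2$. Hence
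$$|F_{\mathbb P,\mathbb Q}(f)-F_{\widehat{\mathbb P},\widehat{\mathbb Q}}(f)|\le12M^{-7}\qquad\text{for }f\in\{\hat f,f^*\}.$$
The optimal values differ by at most $12M^{-7}$, and (2) gives $\varepsilon\,\mathrm{KL}(\pi^*\|\pi^{\hat f})\le24M^{-7}\le M^{-3}$. The bound on the values passes to $\varepsilon=0$ by the block approximation in Lemma 6.

There are at most $2^{M^{O(d)}}$ possible tables. Each determines a potential which is bounded by $2M$ and needs no queries. These potentials form a class of size $M^{O(d)}$. ∎
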